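# Monte-Carlo Solution of Convex Stochastic Programs with a Sample Size Independent of Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A statistical test of optimality accepts a point when the mean gradient is small, in every direction, compared with the fluctuation of the gradient at that point. We bound the number of Monte-Carlo trials needed to find such a point. The integrand is assumed to be convex and differentiable on a bounded domain in $\mathbb R^n$ and to tend to infinity at its boundary. Its directional derivatives must have no atom at zero and an $L^2$ norm at most $K$ times their $L^1$ norm. Then $(2n)^{O(1)}K^2\varepsilon^{-2}\log(2K/\varepsilon)$ trials give, with any fixed confidence, the exact minimizer of a problem whose scenarios are reweighted by factors in $[1-\varepsilon,1+\varepsilon]$. No Lipschitz constant, curvature, diameter or condition number enters the bound. Under a centred moment condition, bounded sets given by linear constraints are covered up to an arbitrarily small tolerance. The order $K^2\varepsilon^{-2}$ is necessary. Neither sample average approximation nor gradient search admits such a bound. The result concerns trials only, and our procedure does not run in polynomial time.

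**Key words:** Monte-Carlo method, stochastic programming, Hotelling statistic, sample complexity, linear constraints.

## 1. Introduction

Consider the stochastic programming problem

$$F(x)\equiv Ef(x,\xi)\to\min_{x\in X},\qquad X=\{x\mid Ax=b,\ x\ge0\},\tag{1}$$

where $X\subset\mathbb R^n$ is bounded and $f(\cdot,\xi)$ is convex, with gradient $g(\cdot,\xi)$. The law of $\xi$ is available only through independent trials.

Such a problem can be declared solved when a statistical test no longer distinguishes the current point from an optimum (Shapiro and Homem-de-Mello, 1998). Sakalauskas (2004) combined a Hotelling test with a search along feasible directions and an adaptive sample size. At an interior point, the noncentrality of this test per trial is

$$\nabla F(x)^TQ(x)^{-1}\nabla F(x),\tag{2}$$

where $Q(x)$ is the covariance matrix of $g(x,\xi)$. In his numerical example the whole search used only 1.79 times as many trials as the final test. We ask whether the ratio between the cost of reaching statistical optimality and the cost of testing it can be bounded independently of the problem.

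The difficulty is that the required accuracy is set by $Q(x)$ at the point returned. This matrix is unknown and may be arbitrarily ill-conditioned. Its small eigenvalues may change by many orders of magnitude between points that the sample cannot rank.

The nearest results use additional information about the problem.

- Bounds for adaptive sampling depend on smoothness and curvature constants (Bollapragada *et al.*, 2018).
- Guarantees in terms of the local covariance are asymptotic (Duchi and Ruan, 2021), or need quantitative regularity and a sample size above a problem-dependent threshold (Ostrovskii and Bach, 2021; Jiang and Pananjady, 2026).
- Areces *et al.* (2026a, 2026b) studied stationarity without smoothness. They showed that regularized sample average minimization can fail, and that a random linear tilt gives a residual of order $\sqrt{n/N}$ from $N$ trials. Their dependence on $n$ is better than ours, but their residual is measured in a fixed norm and does not control (2).

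We prove that, under a moment condition, the ratio is bounded by a polynomial in the dimension and the moment constant, times a logarithm of that constant and of the test size. This independence of geometry resembles that of the scenario bounds of Calafiore and Campi (2005), which concern constraint violation.

Several ingredients are borrowed. Moment conditions of our type come from the small-ball method (Mendelson, 2015). Normalizing level sets by ellipsoids is standard for the Monge–Ampère equation (Gutiérrez, 2001). Randomizing the sample problem is an idea used by Areces *et al.* (2026b), although we randomize the levels of sample constraints and use a covering argument.

Section 2 describes the procedure and states the theorem. Section 3 gives the termination rule, and Section 4 gives counterexamples and a lower bound. The main proofs are in the Appendix.

## 2. Optimization Procedure and Convergence Analysis

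We first include the constraints in $f$ through a barrier. Let $D\subset\mathbb R^n$ be nonempty, bounded, open and convex, and assume the following.

**A1.** The function $f$ is jointly measurable and $E|f(x,\xi)|<\infty$ on $D$. Every $f(\cdot,\xi)$ is convex, differentiable, and tends to $+\infty$ at $\partial D$.

**A2.** For all $x\in D$ and $v\ne0$, we have $P(g(x,\xi)\cdot v=0)=0$ and

$$\big(E(g(x,\xi)\cdot v)^2\big)^{1/2}\le K\,E|g(x,\xi)\cdot v|<\infty .$$

Condition A2 restricts the shape of the gradient distribution and leaves its covariance free. For instance, all nondegenerate Gaussian laws satisfy it with one absolute constant.

We usually omit the argument $\xi$, and we put

$$\nu_x(v)=E|g(x)\cdot v|,\qquad r(x)=\sup_{v\ne0}\frac{\nabla F(x)\cdot v}{\nu_x(v)} .$$

The norm $\nu_x$ is the support function of $\{E[hg(x)]:|h|\le1\}$. Hence **$r(x)\le\varepsilon$ if and only if $x$ minimizes $F_q=E[qf]$ for some weight $q(\xi)$ with $|q-1|\le\varepsilon$**. In that case, for $\varepsilon<1$,

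$$\nabla F(x)^TQ(x)^{-1}\nabla F(x)\le\frac{\varepsilon^2}{1-\varepsilon^2},\qquad F(x)-F(y)\le\varepsilon E|f(x)-f(y)|\quad\text{for all }y\in D.\tag{3}$$

The first inequality follows from $\nu_x(v)^2\le E(g(x)\cdot v)^2$, and the second from $F_q(x)\le F_q(y)$.

A *sign function at $p$* is a function $h(\xi)=\operatorname{sign}(g(p,\xi)\cdot v)$. On $N$ trials, the sign functions at a given point have at most $(2N+1)^n$ patterns of values, by the usual count of faces of a hyperplane arrangement. They can therefore all be tried.

The procedure uses numbers $\Gamma_1,\Gamma_2,\Gamma_3,1/\kappa,\Lambda$, fixed in the Appendix. They depend only on $n$ and are at most $(2n)^{O(1)}$. Put

$$L=\Lambda/\varepsilon,\qquad \rho_0=100n,\qquad \gamma=20\rho_0^2\sqrt n/L .$$

A *state* consists of a point $p$, a number $\eta>0$ and a list of pairs $(p_l,\lambda_l)$. The list represents a weight

$$q=1-\sum_l\lambda_l\bar h_l,\tag{4}$$

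where $\bar h_l$ is a sign function at $p_l$. These functions are not stored: all their patterns are tried on each new series. The initial state is empty, with $q=1$.

There are $n$ rounds. Each uses two fresh series of $N=\lceil(2n)^{C}K^2L^2\rceil$ trials, with averaging operators $P_N$ and $P'_N$. Here and below $C$ denotes absolute constants. All branches share the same two series. From every state we proceed as follows, branching at each choice.

1. Choose $k\in\{1,\dots,n-1\}$ and sign functions $h=(h_1,\dots,h_k)$ at $p$. Draw $\hat\beta$ uniformly from $[-\Gamma_2L\eta,\Gamma_2L\eta]^k$. Find a minimizer $\hat x$ of
$$\Xi(x)=P_N[qf(x)]+\gamma\,\big|P_N[h(f(x)-f(p))]-\hat\beta\big|_1,$$
and put $\hat J=P_N[h\,g(\hat x)^T]$. In the first round take $k=0$ and omit the penalty.

2. Put $\hat S(t)=\{\Xi\le\min\Xi+t/20\}$ and
$$\hat a(t)=\max\{P_N|g(\hat x)\cdot v|:v\in\hat S(t)-\hat S(t)\}.$$
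Find $\hat t>0$ with $\hat a(\hat t)=\Gamma_1L\hat t$.

3. Find a minimizer $x'$ of $\Xi'(x)=P'_N[qf(x)]+\gamma|\hat J(x-\hat x)|_1$. Put $S'=\{\Xi'\le\min\Xi'+\hat t/20\}$ and $\Omega=x'+\Gamma_3(S'-S')$.

4. Draw $\tilde p$ and then $p'$ uniformly from $\Omega$. Choose $\lambda\in L^{-2}\mathbb Z\cap[0,1/(10n)]$. The new state has point $p'$ and number $40\kappa\hat t$, and $(\tilde p,\lambda)$ is appended to its list.

Every random draw is repeated $\lceil(2n)^{Cn}\rceil$ times, each repetition starting a branch. A branch is dropped if an operation is impossible or a point leaves $D$. The function $\Xi$ is convex, since it is a maximum of positively weighted sample averages, shifted by constants. The points of all states are the *candidates*, and the rule of Section 3 selects one of them.

**Theorem 1.** *Assume A1 and A2, and let $0<\varepsilon,\delta\le1/2$. Run the procedure $\lceil\log_2(2/\delta)\rceil$ times and apply the termination rule. With probability at least $1-\delta$, the point obtained satisfies $r(x)\le\varepsilon$, and hence (3). The total number of trials is at most*

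$$(2n)^C\,\frac{K^2}{\varepsilon^2}\,\log\frac{2K}{\varepsilon}\,\log\frac2\delta .\tag{5}$$

The proof is in the Appendix. Each round finds at least one more direction in which the fluctuation of the gradient dominates its mean. The penalty in Step 1 holds the directions already found, while the sample problem descends through arbitrarily many scales in the others. The random level $\hat\beta$ lets this descent end at a place where the sample is representative.

We now return to the linear constraints.

**Corollary 1.** *In (1), let $f$ be jointly measurable and integrable at each point of $X$. Let $f(\cdot,\xi)$ be convex on $X$ and differentiable on its relative interior. Suppose that, at each relative interior point and for each $v$ parallel to $X$, the variable $Y=g(x)\cdot v$ satisfies $\operatorname{sd}Y\le K\,E|Y-EY|<\infty$, where $K\ge1$. For every $\omega>0$, a number of trials bounded by (5), independent of $\omega$, gives a point $x\in X$ such that, with probability at least $1-\delta$,*

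$$\nabla F(x)\cdot(x-y)\le2\varepsilon\operatorname{sd}\big(g(x)\cdot(x-y)\big)+\omega\quad\text{for all }y\in X .$$

## 3. Termination Procedure

Let there be $M$ candidates. Draw $\lceil8\log(4M/\delta)\rceil$ fresh groups of $m=\lceil40000\,nK^2/\varepsilon^2\rceil$ trials each. Then:

a) for each candidate and each group, compute
$$\hat r(x)=\sup_v\frac{P_m[g(x)\cdot v]}{P_m|g(x)\cdot v|},\qquad 0/0=0;$$

b) return the candidate with the smallest median of $\hat r$ over the groups.

This is the usual median device (Nemirovski and Yudin, 1983). To check it, fix $x$ and restrict $v$ by $E(g(x)\cdot v)^2\le1$. The expected uniform error of the numerator is at most $\sqrt{n/m}$. By symmetrization and contraction (Ledoux and Talagrand, 1991), that of the denominator is at most $4\sqrt{n/m}$.

By A2 and Markov's inequality, with probability at least $3/4$ both errors are at most $\varepsilon\nu_x(v)/10$ for all $v$. On this event $|\hat r(x)-r(x)|\le\varepsilon/4$. By Hoeffding's inequality, all the medians have this accuracy with probability at least $1-\delta/2$. It is therefore enough that some candidate satisfies $r\le\varepsilon/2$.

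## 4. Counterexamples

The standard methods do not satisfy Theorem 1, even if (5) is replaced by an arbitrary function of $n,K,\varepsilon,\delta$.

**Sample average approximation.** Fix a sample size $N$ and any law of positive weights $w_1,\dots,w_N$ independent of the trials. Equal weights are allowed. We construct a problem with $n=2$ and an absolute $K$ for which the minimizers of $\sum w_if(\cdot,\xi_i)$ have $r\ge0.9$ with probability at least $0.9$.

Let $U$ be uniform on $(0,1)$ and let $Z$ be an independent standard normal vector. Take a large $T$, put $u=T^{-4}x_2$, and set

$$f_0(x,\xi)=\max\{|x_1-U|+u,\,-Tu\}+(Z_1x_1+Z_2u)/10 .$$

With probability at least $0.99$, the sample objective on the line $u=0$ has a sharp minimum at some $U_j$, and $d=\sum w_i(1+Z_{i2}/10)>0$. Near $(U_j,0)$, with $y=x_1-U_j$, it equals a constant plus

$$w_j\max\{|y|+u,-Tu\}+sy+(d-w_j)u,\qquad |s|<w_j .$$

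This expression is positive away from the origin if $T(w_j-|s|)>|s|+|d-w_j|$. The variables $w_j,s,d$ do not depend on $T$. So for large $T$ the unique sample minimizer is $(U_j,0)$ with probability at least $0.98$.

Mollify $f_0$ in $x$ at a sufficiently small scale. Add a differentiable convex barrier for $(-2,2)\times(-1,1)$ that vanishes on $W=[-1/2,3/2]\times[-1/2,1/2]$. The sample minimizers then remain in $W$ with probability at least $0.9$.

At any fixed point, the second piece of the maximum affects the gradient with probability $O(T^{-3})$. In the coordinates $(x_1,u)$ the covariance is therefore bounded, while the normal term gives $\nu_x(v)\ge|v|/20$. Thus A2 holds with an absolute $K$. On $W$, the derivative in $u$ equals $1+Z_2/10$ apart from this rare event. Hence $r\ge0.9$ throughout $W$.

**Gradient search.** Let $n=1$, and let $g(x,\xi)$ be $(x-\theta)/\alpha$ clipped to $[-1,1]$, plus $Z/10$, plus the derivative of a barrier vanishing on $[-1,2]$. Take $\theta$ uniform on $(0,1)$. Again $K$ is absolute, and $r(x)\le1/2$ requires $|x-\theta|\le\alpha$.

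A gradient evaluation outside this interval reveals at most on which side $\theta$ lies. Given the noise and its own randomness, a method with $T$ evaluations has at most $2^{T+1}$ possible query and output points before it meets the interval. Its probability of success is at most $2^{T+2}\alpha$, which can be arbitrarily small. So a search that obtains one gradient from each trial has no problem-independent sample size.

**A lower bound.** For $K$ above an absolute constant and $\varepsilon\le1/100$, every procedure with success probability $3/4$ needs at least $c\,nK^2/\varepsilon^2$ trials, with an absolute $c>0$.

Take $f=|x-\xi|^2/2$ plus a barrier vanishing on the unit ball. Let $\xi=\iota(\theta+Z)+\alpha Z'$, where $|\theta|\le1$, the variable $\iota$ is Bernoulli with mean $\alpha$, and $Z,Z'$ are standard normal, all independent. Then A2 holds with $K=1+4/\sqrt\alpha$.

If $r(x)\le\varepsilon$, then $|\nabla F(x)|\le8\varepsilon\alpha$, and strong convexity gives $|x/\alpha-\theta|\le8\varepsilon$. One trial carries Kullback–Leibler divergence at most $\alpha|\theta-\theta'|^2/2$. Apply Fano's inequality to $5^n$ points that are $17\varepsilon$-separated in the ball of radius $100\varepsilon$. It gives $N\alpha\varepsilon^2\ge cn$.

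## 5. Conclusion

Under A1 and A2, statistical optimality can be reached with a number of trials that does not depend on the scale or conditioning of the problem. The dependence on $K$ and $\varepsilon$ is optimal up to a logarithm. We have not determined the best power of $n$, and the number of branches is exponential in a polynomial of $n$. We also leave open whether a bound on (2) alone is attainable without the moment comparison in A2. Nonconvex integrands, including that of the portfolio example of Sakalauskas (2004), are not covered.

## Appendix

We write $A\lesssim B$ for $A\le(2n)^CB$. These constants never depend on $L$, $K$ or the problem. The number $\Lambda$ is chosen after all the geometric constants. A quantity $\lesssim1/L$ can thus be made smaller than any prescribed $(2n)^{-C}$, and we indicate this by saying that $L$ is large. In particular $n\gamma\le1/100$. Every weight (4) satisfies $|q-1|\le1/10$.

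Convex functions are extended by $+\infty$ outside $D$. Put

$$B_y(x)=f(x)-f(y)-g(y)\cdot(x-y)\ge0 .$$

For a bounded $w\ge1/2$, the function $F_w=E[wf]$ is convex and has gradient $E[wg]$. By Fatou's lemma it has compact sublevel sets.

We use two classical results.

- *John's theorem* (John, 1948). A convex body $S$ satisfies $c+\mathcal E\subset S\subset c+n\mathcal E$ for some point $c$ and centred ellipsoid $\mathcal E$. Every norm $\nu$ satisfies $\sigma\le\nu\le\sqrt n\,\sigma$ for some Euclidean norm $\sigma$.
- *Vitali's lemma.* A family of balls with bounded positive radii in a finite-dimensional normed space has a countable disjoint subfamily whose fivefold enlargements cover its union.

**Lemma 1.** *Let $x,y\in D$.*

A) $\|B_y(x)\|_{L^2}\le K\big(EB_y(x)+2\nu_y(x-y)\big)$.

B) $|(g(x)-g(y))\cdot v|\le B_y(x+v)+B_y(x-v)$.

C) *If $w\ge1/2$ is bounded and $E[wg(x)]=0$, then for every $c$,*
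$$E|(g(x)-g(y))\cdot v|\le2E\big[w(B_y(c+v)+B_y(c-v))\big]+2E[wg(y)]\cdot(c-x).$$
*The same holds with $P_N$ in place of $E$.*

D) *Every covector $a$ equals $\lambda E[hg(x)]$, where $h$ is a sign function at $x$ and $\lambda=\sup_{v\neq0} a\cdot v/\nu_x(v)$.*

*Proof.* For A, put $v=x-y$ and $d_\theta=(g(y+\theta v)-g(y))\cdot v\ge0$. Condition A2 at the two points gives $\|d_\theta\|_{L^2}\le K(Ed_\theta+2\nu_y(v))$. Integrate over $\theta\in[0,1]$.

Next put $e=g(x)-g(y)$. This is the gradient at $x$ of the nonnegative convex function $B_y$, so $B_y(c\pm v)\ge e\cdot(c\pm v-x)$. Therefore

$$|e\cdot v|\le B_y(c+v)+B_y(c-v)+e\cdot(x-c).$$

Taking $c=x$ gives B. Multiplying by $w$ and averaging gives C.

By A2, the norm $\nu_x$ is differentiable at $v\ne0$, with gradient $E[\operatorname{sign}(g(x)\cdot v)g(x)]$. Every point of the dual unit sphere is such a gradient, which gives D. ∎

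A *$(\rho,L)$-window of rank $k$* consists of a weight $q$ of the form (4), a point $p$, a number $\eta>0$ and a Euclidean norm $\|\cdot\|$. With $\Phi(v)=(F_q(p+v)-F_q(p))/\eta$ and $\nu=\nu_p/\eta$, they must satisfy:

**W1.** $\Phi(v)\le1$ for $\|v\|\le1$.

**W2.** $\Phi(v)+\nu(v)/L\ge\|v\|/\rho-\rho$ for all $v$.

**W3.** $\nu(v)\le\rho L\|v\|$ for all $v$, and $\nu(v)\ge L\|v\|/\rho$ on some subspace of dimension $k$.

Windows are used only in the analysis. The procedure does not know their norms.

**Lemma 2.** *For such a window put $\tau=L/(2\rho\sqrt n)$. There is an orthogonal projection $s$ of rank at least $k$ such that, for all $v$,*

$$\nu(v)\ge\tau\|sv\|,\qquad \Phi(v)+\rho\|sv\|\ge\frac{\|v\|}{2\rho}-\rho,\qquad EB_p(p+v)\le2\eta(\Phi(v)+\|v\|).\tag{1A}$$

*If $s$ has rank $n$, then $r(p)\le1/\tau+\sup|q-1|$.*

*Proof.* Take a Euclidean norm with $\sigma\le\nu\le\sqrt n\,\sigma$, and diagonalize it with respect to $\|\cdot\|$. Let $s$ project onto the unit axes on which $\sigma\ge\tau$. By W3 there are at least $k$ of them, and the first inequality is immediate. Also $\nu(v)\le\rho L\|sv\|+\sqrt n\,\tau\|v\|$, so W2 gives the second.

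By W1, $\|\nabla\Phi(0)\|\le1$. Since $E[qB_p(p+v)]=\eta(\Phi(v)-\nabla\Phi(0)\cdot v)$, the third inequality follows. Finally, $|\nabla F(p)\cdot v|\le\eta\|v\|+\sup|q-1|\,\nu_p(v)$, which gives the last assertion. ∎

The next lemma compares sample and true level sets at one fixed height. For $y\in D$ and a $k\times n$ matrix $J$ with $k<n$, define

$$H(x)=EB_y(x)+\gamma|J(x-y)|_1,\qquad S(t)=\{H\le t\},$$
$$\Delta(t)=S(t)-S(t),\qquad a(t)=\max_{\Delta(t)}\nu_y .$$

Define $\hat H$ like $H$, with $P_N$ in place of $E$. Convexity gives

$$\Delta(t)\subset\Delta(t')\subset(t'/t)\Delta(t)\quad(t\le t'),\qquad \gamma|Jv|_1\le2t\quad(v\in\Delta(t)).\tag{2A}$$

Thus $a(t)$ is nondecreasing and $a(t)/t$ is nonincreasing, so $a$ is continuous. The same holds for $\hat a$ in Step 2.

**Lemma 3.** *Suppose $a(t)\le L_*t$ with $L_*\ge1$, and let $h_0,\dots,h_k$ be fixed functions bounded by 2. If $N\ge(2n)^CK^2L_*^2$, then with probability at least $1-1/(1000n)$ the following hold.*

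A) *For all $v\in3\Delta(t)$, the sample means of $h_jg(y)\cdot v$ and of $|g(y)\cdot v|$ differ from their expectations by at most $10^{-4}t$.*

B) *$\hat H\le t/100$ on $c'+\Delta(t)/(400n^{3/2})$, for some $c'\in S(t)$.*

C) *Let $\Xi$ be any convex function with compact sublevel sets such that, after subtracting a constant,*
$$\hat H/2-t/1000\le\Xi\le2\hat H+t/1000\quad\text{on }y+3\Delta(t).$$
*Then $\{\Xi\le\min\Xi+t/20\}$ contains $y$ and the set in B, and is contained in $y+2\Delta(t)$.*

*Proof.* Write $\Delta=\Delta(t)$. Take $c+\mathcal E\subset S(t)\subset c+n\mathcal E$, and let $e_1,\dots,e_n$ be the semiaxes of $\mathcal E$. Then $\Delta\subset2n\mathcal E$ and $\|g(y)\cdot e_i\|_{L^2}\le KL_*t$. As in Section 3, the expected uniform errors in A are $\lesssim KL_*t/\sqrt N$. Markov's inequality gives A.

By Lemma 1A, $\|B_y(x)\|_{L^2}\le3KL_*t$ on $S(t)$. Put $c'=y+(c-y)/200$. At the $2n$ points $c'\pm e_i/200$ we have $H\le t/200$. Chebyshev's inequality gives $\hat H\le t/100$ at all of them. By convexity this bound holds on $V=c'+\mathcal E/(200\sqrt n)$, which proves B.

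Take a $1/(600\sqrt n)$-net of $\partial S(t)$ in the norm of $\mathcal E$, with at most $(2n)^{Cn}$ points. For a nonnegative variable $Y$,

$$P(P_NY\le EY-u)\le\exp\big(-Nu^2/(2EY^2)\big),$$

as follows from $e^{-z}\le1-z+z^2/2$ for $z\ge0$. Since $H=t$ on $\partial S(t)$, a union bound gives $\hat H>t/2$ on the net.

Now let $x\notin y+2\Delta$. The segment from $c'$ to $x$ meets $\partial S(t)$ at $z=c'+\theta(x-c')$. We have $\theta<2/3$, because otherwise $x-y\in(3/2+1/200)\Delta$. The convex hull of $x$ and $V$ contains $z+\mathcal E/(600\sqrt n)$, and hence a net point. It follows that $\hat H(x)>t/2$.

For C, consider the convex set $\{\Xi\le t/10\}$, which contains $y$. Its points in $y+3\Delta$ have $\hat H<t/2$, so they lie in $y+2\Delta$. By convexity the whole set lies in $y+2\Delta$. Hence $|\min\Xi|\le t/1000$. Since $\Xi\le0.021t$ at $y$ and on $V$, assertion C follows. ∎

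The following lemma is the main step.

**Lemma 4.** *Suppose a state corresponds to a $(\rho_0,L)$-window whose projection $s$ has rank $k$, $1\le k<n$, or is the initial state, with $k=0$. With probability at least $1-1/(50n)$, some branch of Steps 1–3 admits an ellipsoid $c+\mathcal E$ with these properties.*

A) *For every $\tilde p\in c+\mathcal E/2$, the data $q,\tilde p,4\hat t$ and the norm with unit ball $\mathcal E/2$ form a $(\rho_1,1/(n\gamma))$-window of rank $k+1$. Here $\rho_1\lesssim1$ depends only on $n$, and not on $\Gamma_3$.*

B) *For $\Gamma_3\ge600n^{5/2}$,*
$$c+\Big(\frac{\Gamma_3}{100n^{3/2}}-6n\Big)\mathcal E\subset\Omega\subset c+(6n+8n\Gamma_3)\mathcal E .$$

*Proof.* We first take $k\ge1$, and normalize so that $p=0$ and $\eta=1$. Write $\rho=\rho_0$, so that $\gamma\tau=10\rho$.

*Step 1: the true penalized problems.* Let $e_1,\dots,e_k$ be an orthonormal basis of the range of $s$. By Lemma 1D, (1A) and W3, there are sign functions at $p$ with $E[h_jg(0)]=\tau_je_j$ and $\tau\le\tau_j\le\rho L$. We follow the branch that uses the patterns of these functions and of $q$.

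For $|\beta|_\infty\le1/\gamma$ put

$$\varphi(x)=E[h(f(x)-f(0))],\qquad \Psi_\beta=\Phi+\gamma|\varphi-\beta|_1 .$$

We have $\varphi_j(x)=\tau_jx_j+E[h_jB_0(x)]$. Since $L$ is large, (1A) gives

$$\Psi_\beta(x)\ge\Phi(x)+10\rho\|sx\|-2n\gamma(\Phi(x)+\|x\|)-n\ge\frac{\|x\|}{4\rho}-\rho-n.\tag{3A}$$

Also $\Psi_\beta(0)\le n$, and $\Psi_\beta\lesssim1$ on the unit ball.

Let $y_\beta$ minimize $\Psi_\beta$, so that $\|y_\beta\|\lesssim1$. Write the penalty as the maximum of $\lambda\cdot(\varphi-\beta)$ over $|\lambda|_\infty\le\gamma$. Optimality gives a maximizing vector $\lambda_\beta$ for which $y_\beta$ minimizes the convex function $\Phi+\lambda_\beta\cdot\varphi$.

The minimum of that function is $\Psi_\beta(y_\beta)+\lambda_\beta\cdot\beta\ge-\rho-2n$. Its value at $-\operatorname{sign}(\lambda_{\beta j})e_j$ is at most $2-|\lambda_{\beta j}|\tau$. Therefore

$$|\lambda_\beta|_\infty\le\gamma/2,\qquad \varphi(y_\beta)=\beta,\tag{4A}$$

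where the equality holds because $\lambda_\beta$ is an interior maximizer.

Use the notation of Lemma 3 with $y=y_\beta$ and $J=E[h\,g(y)^T]$. Then $E[qg(y)]\cdot v=-\lambda_\beta\cdot Jv$. For $v=x-y$,

$$\Psi_\beta(x)-\Psi_\beta(y)=E[qB_y(x)]-\lambda_\beta\cdot Jv+\gamma\big|Jv+E[hB_y(x)]\big|_1.\tag{5A}$$

By (4A), this lies between $H(x)/2$ and $2H(x)$. So $H\lesssim1$ on the unit ball, and (3A) shows that $S(1)$ lies in a ball of radius $\lesssim1$.

Lemma 1C, with $w=q+\lambda_\beta\cdot h$ and $c=0$, gives $E|(g(y)-g(0))\cdot v|\lesssim\|v\|$. Since $L$ is large, we obtain

$$\begin{gathered}\nu_y(v)\lesssim L\|v\|,\qquad |Jv|_\infty\gtrsim L\|v\|\ \text{ on the range of }s,\qquad a(1)\lesssim L,\\ \Delta(t)\text{ contains a centred ball of radius }\gtrsim t\quad(t\le1).\end{gathered}\tag{6A}$$

*Step 2: two heights.* As $k<n$, there is $v\ne0$ with $Jv=0$. Along it $H(y+\theta v)=o(\theta)$, so $a(t)/t\to\infty$ as $t\to0$.

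We shall fix $L\le L_1<L_2\lesssim L$. Take $L_1/L$ large compared with the constants in (6A) and the constant derived from them in Step 6. There are then $0<t_\beta<t'_\beta<1$ with

$$a(t_\beta)=L_2t_\beta,\qquad a(t'_\beta)=L_1t'_\beta .$$

Let $\hat\varphi$ be the sample version of $\varphi$. By (1A), $E|f(y)-f(0)|\lesssim L$. So for a suitable $\Gamma_2\lesssim1$ the ball

$$C_\beta=\{\hat\beta:\gamma|\hat\beta-\hat\varphi(y_\beta)|_1\le t_\beta/2000\}$$

lies in the sampling cube with probability at least $1-1/(1000n)$. Call $\beta$ *good* if this holds and the conclusions of Lemma 3 hold at both heights, with $h_0=q$ and $L_*=L_2$. Each fixed $\beta$ is good with probability at least $1-3/(1000n)$.

Let $\beta$ be good and $\hat\beta\in C_\beta$. Up to a constant, $\Xi(x)$ is the right side of (5A) with $P_N$ in place of $E$ and the same $J$, plus an error. The error consists of the linear errors of Lemma 3A and the offset $\gamma|\hat\beta-\hat\varphi(y)|_1$. It is at most $t/1000$ on $y+3\Delta(t)$ for $t\in\{t_\beta,t'_\beta\}$. Thus Lemma 3C applies at both heights.

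*Step 3: a random level hits a good ball.* Apply Vitali's lemma to the $\ell_1$-balls with centres $\beta$ and radii $8t_\beta/\gamma$. This gives a countable disjoint subfamily, chosen without reference to the sample. We claim that its good members have disjoint balls $C_\beta$.

Suppose $\hat\beta\in C_\beta\cap C_{\beta'}$, with $t_{\beta'}\le t_\beta$. The two applications of Lemma 3C concern the same function $\Xi$. So, with $\Delta$ and $J$ referring to $\beta$,

$$y_{\beta'}\in\hat S(t_{\beta'})\subset\hat S(t_\beta)\subset y_\beta+2\Delta(t_\beta).$$

By (2A), $\gamma|J(y_{\beta'}-y_\beta)|_1\le4t_\beta$. The minimizing properties of the two points and (4A) give

$$\tfrac12EB_{y_\beta}(y_{\beta'})\le(\lambda_\beta-\lambda_{\beta'})\cdot(\beta'-\beta)\le\gamma|\beta'-\beta|_1 .$$

Since $\beta'-\beta=J(y_{\beta'}-y_\beta)+E[hB_{y_\beta}(y_{\beta'})]$, we get

$$(1-2n\gamma)|\beta'-\beta|_1\le4t_\beta/\gamma .$$

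For distinct members of the subfamily this is impossible, which proves the claim.

The volumes of all the $C_\beta$ in the subfamily have a deterministic finite sum, which is at least $80000^{-k}(2/\gamma)^k$. By Markov's inequality, good members carry at least half of this sum with probability at least $1-6/(1000n)$. By disjointness, they then fill a fraction at least $(2n)^{-Cn}$ of the sampling cube. Some draw of $\hat\beta$ hits one of them, except with probability at most $1/(100n)$. Fix this draw and its $\beta$.

*Step 4: the selected height.* The point $\hat x$ satisfies $P_N[\hat wg(\hat x)]=0$ for some $\hat w=q+\hat\lambda\cdot h$ with $|\hat\lambda|_\infty\le\gamma$. By Lemma 3A and (2A),

$$|P_N[\hat wg(y)]\cdot u|\le2\gamma|Ju|_1+t_\beta\le13t_\beta\qquad(u\in3\Delta(t_\beta)).$$

Apply the sample form of Lemma 1C with the centre $c'$ of Lemma 3B, noting that $c'-\hat x\in3\Delta(t_\beta)$. It gives $P_N|(g(\hat x)-g(y))\cdot v|\lesssim t_\beta$ on $\Delta(t_\beta)$. With Lemma 3A and (2A), this yields

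$$|(\hat J-J)v|_1+\big|P_N|g(\hat x)\cdot v|-\nu_y(v)\big|\lesssim t\qquad(v\in\Delta(t),\ t\ge t_\beta).\tag{7A}$$

At both heights, $\hat S(t)-\hat S(t)$ lies between $\Delta(t)/(200n^{3/2})$ and $4\Delta(t)$. Since $L$ is large, $a/\Gamma\le\hat a\le\Gamma a$ at these heights, where $\Gamma\lesssim1$ does not depend on $L_1$ or $L_2$.

Define $\Gamma_1L=2\Gamma L_1$ and $L_2=10^5\Gamma\Gamma_1L$. By monotonicity, $\hat t$ exists and lies between $t_\beta$ and $t'_\beta$. Moreover $\Gamma_1L\hat t=\hat a(\hat t)\ge\hat a(t_\beta)\ge10^5\Gamma_1Lt_\beta$. Thus

$$10^5t_\beta\le\hat t<1,\qquad L_1\hat t\le a(\hat t)\le L_2\hat t.\tag{8A}$$

*Step 5: the second series.* Write $t=\hat t$. The second series is independent of everything chosen so far, so Lemma 3 applies to it at this height. For $x\in y+3\Delta(t)$, (2A), (7A) and (8A) give

$$\gamma|\hat J(x-\hat x)-J(x-y)|_1\le10^{-4}t+5t_\beta\le2\cdot10^{-4}t .$$

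Hence $\Xi'$ satisfies the hypothesis of Lemma 3C.

Take $c+\mathcal E\subset S(t)\subset c+n\mathcal E$. Then $x'-c\in6n\mathcal E$ and $\mathcal E/(100n^{3/2})\subset S'-S'\subset8n\mathcal E$. This proves B. The failure probabilities sum to at most $17/(1000n)$.

*Step 6: the new window.* Let $\tilde p\in c+\mathcal E/2$, and let $\|\cdot\|_*$ have unit ball $\mathcal E/2$. Lemma 1B gives

$$|\nu_{\tilde p}(v)-\nu_y(v)|\le2t\|v\|_*.\tag{9A}$$

With (8A), this gives the upper bound in W3.

We have $F_q(x)-F_q(y)=E[qB_y(x)]-\lambda_\beta\cdot J(x-y)$. Its absolute value is at most $2H(x)$, which gives W1. Adding $\gamma|J(x-y)|_1$ makes it at least $H(x)/2$.

For $x=\tilde p+v$, convexity gives $H(x)\ge t(\|v\|_*/(4n)-2)$. Also $\gamma|J(x-y)|_1\le t+n\gamma\nu_y(v)$. Since $L$ is large, (9A) now gives

$$\frac{F_q(\tilde p+v)-F_q(\tilde p)+n\gamma\nu_{\tilde p}(v)}{4t}\ge\frac{\|v\|_*}{64n}-1 .$$

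This is W2.

It remains to increase the rank. Choose $z\in\Delta(t)$ with $\nu_y(z)\ge L_1t$. By (2A) and (6A), we can write $z=z_1+z_0$, where $z_1$ lies in the range of $s$, $\|z_1\|\lesssim t$ and $Jz_0=0$. Then $\nu_y(z_1)\lesssim Lt$, with a constant independent of $L_1$. Our choice of $L_1$ gives $\nu_y(z_0)\ge L_1t/2$. By (6A) we also have $\|v\|_*\lesssim\|v\|/t$, so $\|z_0\|_*\lesssim1$.

Let $u=v+\theta z_0$ with $v$ in the range of $s$. Then

$$\nu_y(u)\ge|Jv|_\infty\gtrsim L\|v\|,\qquad |\theta|L_1t/2\le\nu_y(u)+\nu_y(v)\lesssim\nu_y(u).$$

So $\nu_y(u)\gtrsim Lt\|u\|_*$ on a subspace of dimension $k+1$. By (9A), the same holds for $\nu_{\tilde p}$. This proves A.

For the initial state, let $y$ minimize $F$ and let $J=0$. The two heights exist because boundedness of $D$ gives $a(t)/t\to0$ as $t\to\infty$. Step 3 and the restriction $t<1$ are unnecessary. The other steps apply unchanged, with $z_0=z$. ∎

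Lemma 4 weakens the constants of the window by a polynomial factor. The last lemma restores them, so that these losses do not multiply over the rounds.

**Lemma 5.** *There is $\kappa\gtrsim1$, depending only on $n$, with the following property. Let $(q,\tilde p,\tilde\eta,\|\cdot\|)$ be a $(\rho_1,1/(n\gamma))$-window of rank $k\ge1$. Then there are a sign function $h$ at $\tilde p$, a number $\lambda\in L^{-2}\mathbb Z$ with $0\le\lambda\lesssim1/L$, and a ball of radius $\gtrsim1$ within distance $\lesssim1$ of $\tilde p$, such that for every $p'$ in this ball the data $q-\lambda h,\ p',\ 10\kappa\tilde\eta$ and a suitable norm form a $(\rho_0,L)$-window of rank $k$.*

*Proof.* Normalize so that $\tilde p=0$ and $\tilde\eta=1$. Take $s$ and $\tau\gtrsim L$ from Lemma 2. On the range of $s$ define the convex function $V(z)=\min\{\Phi(x):sx=z\}$. By W1 and (1A), $|V|\lesssim1$ on the unit ball. Its Lipschitz constant on the ball of radius $1/2$ is therefore $\lesssim1$.

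For $0<d\le1/(4\sqrt n)$, average the sum of second differences

$$\sum_j\big(V(z+de_j)+V(z-de_j)-2V(z)\big)$$

over the cube $|z|_\infty\le1/(4\sqrt n)$. The integrals cancel except in strips of width $d$ at the faces. Hence the average is at most $C_1d^2$, where $C_1\lesssim1$ depends only on $n$. Fix $d\gtrsim1$ so small that

$$\kappa:=C_1d^2\le1,\qquad \tau/(\kappa L)\ge100n^2/d.\tag{10A}$$

Choose $z_0$ in the cube where the sum is at most $\kappa$, and take $b_0\in\partial V(z_0)$. Then $\|b_0\|\lesssim1$ and

$$0\le V(z)-V(z_0)-b_0\cdot(z-z_0)\le\kappa\qquad(|z-z_0|_1\le d).$$

Put

$$U(x)=\Phi(x)-V(z_0)-b_0\cdot(sx-z_0)\ge0,\qquad G(x)=U(x)+\kappa\|sx-z_0\|/d,$$

and $S=\{G\le2\kappa\}$. The minimum of $G$ is zero. The projection $sS$ contains the ball of radius $d/\sqrt n$ about $z_0$ and lies in that of radius $2d$.

By (1A), $|\Phi(x)|+\|x\|\lesssim1+G(x)$, and $G\lesssim1$ on the unit ball. So $S$ lies in a centred ball of radius $\lesssim1$ and contains a ball of radius $\gtrsim1$. Take $c+\mathcal E\subset S\subset c+n\mathcal E$. The norm $\|\cdot\|_{\mathcal E}$ is then equivalent to $\|\cdot\|$ up to factors $\lesssim1$. We show that every $p'\in c+\mathcal E/2$ works.

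By Lemma 1D, the covector $x\mapsto b_0\cdot sx$ equals $\lambda^*E[hg(0)]$, with $0\le\lambda^*\le\|b_0\|/\tau$. Round $\lambda^*$ down to $\lambda\in L^{-2}\mathbb Z$. Up to a constant, $F_{q-\lambda h}=U+e$, where

$$|e(x)|\le L^{-2}\nu(x)+\lambda EB_0(x)\lesssim(1+G(x))/L .$$

Since $L$ is large, $|e|\le(\kappa+G)/10$.

Let $\Phi'$ and $\nu'$ be the normalized functions for the new data. Then $\Phi'\le1$ on $\mathcal E/2$. Convexity gives $G(p'+v)\ge\kappa(\|v\|_{\mathcal E}/n-4)$, and hence

$$\Phi'(v)\ge0.09\|v\|_{\mathcal E}/n-0.8-\|sv\|/(10d).\tag{11A}$$

As $EB_0\lesssim1$ on $S$, Lemma 1B gives $|\nu_{p'}(v)-\nu_0(v)|\lesssim\|v\|_{\mathcal E}$. Since $L$ is large, (1A) and (10A) give

$$\nu'(v)/L\ge10n^2\|sv\|/d-\|v\|_{\mathcal E}/(100n).\tag{12A}$$

Take a Euclidean norm with $\sigma'\le\nu'\le\sqrt n\,\sigma'$, and define

$$\|v\|'=\big(4\|v\|_{\mathcal E}^2+\sigma'(v)^2/L^2\big)^{1/2}.$$

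Condition W1 and the upper bound in W3 are immediate. Add (11A), half of (12A), and the inequality $\nu'/(2L)\ge\sigma'/(2L)$. The result is $\Phi'+\nu'/L\ge\|v\|'/(25n)-0.8$, which gives W2.

Finally, $s(n\mathcal E)$ contains the centred ball of radius $d/\sqrt n$. So $\|sv\|\ge d\|v\|_{\mathcal E}/n^{3/2}$ on a subspace of dimension at least $k$. On this subspace (12A) gives $\nu'(v)/L\ge2\|v\|_{\mathcal E}$, and hence $\nu'(v)\ge L\|v\|'/2$. ∎

### Proof of Theorem 1

Choose $\Gamma_3\lesssim1$ so large that, by Lemma 4B, $\Omega$ contains both the set of admissible $\tilde p$ in Lemma 4 and the ball in Lemma 5. Each occupies a fraction at least $(2n)^{-Cn}$ of $\Omega$. The repeated draws in Step 4 miss each of them with probability at most $1/(100n)$. Since $L$ is large, the coefficient $\lambda$ of Lemma 5 belongs to the grid in that step.

We follow one successful state from round to round. It depends only on earlier trials and draws, so Lemma 4 applies conditionally on the past. By Lemmas 4 and 5, a round fails with probability at most $1/(25n)$. Otherwise it produces a $(\rho_0,L)$-window whose projection has strictly larger rank.

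Thus, with probability at least $1/2$, some state reached within $n$ rounds has a projection of rank $n$. Its weight satisfies $\sup|q-1|\lesssim1/L$. Lemma 2 gives $r(p)\lesssim1/L$, and we choose $\Lambda$ so that this is at most $\varepsilon/2$.

The independent repetitions produce such a candidate with probability at least $1-\delta/2$. By Section 3, the output then satisfies $r\le\varepsilon$ with probability at least $1-\delta$.

One run uses $2nN\lesssim K^2/\varepsilon^2$ trials. A state has at most

$$n(L^2+1)(2N+1)^{3n^2}(2n)^{Cn}$$

successors. Hence $\log M\lesssim\log(2K/\varepsilon)+\log(2/\delta)$. Adding the trials of Section 3 gives (5). ∎

### Proof of Corollary 1

We may assume that $X$ has more than one point. Work in its affine hull, with $D$ its relative interior, and discard the coordinates that vanish on $X$. Let $\zeta$ be an independent standard normal vector. Put

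$$\tilde f=f+\mu\Big(\zeta\cdot x-\sum_i\log x_i\Big),\qquad \mu=\frac{\omega}{2(2n+\operatorname{diam}X)} .$$

A directional derivative of $\tilde f$ has the form $W=m+Y_0+Y_1$, where $m$ is constant, $Y_0=Y-EY$, and $Y_1$ is an independent centred normal variable. By Jensen's inequality,

$$E|W|\ge\max\{|m|,\ E|Y_0|/2,\ E|Y_1|\}.$$

So A1 and A2 hold, with $5K$ in place of $K$.

Theorem 1 gives a point $x$ and a weight with $|q-1|\le\varepsilon$ such that $E[q\nabla\tilde f(x)]$ vanishes along $X$. For $y\in X$ and $v=x-y$,

$$E[qg(x)]\cdot v=\mu\,Eq\sum_i(1-y_i/x_i)-\mu E[q\zeta]\cdot v\le\omega/2 .$$

If $d=\nabla F(x)\cdot v$ is positive, it follows that $d\le\varepsilon\big(d+\operatorname{sd}(g(x)\cdot v)\big)+\omega/2$. Since $\varepsilon\le1/2$, the assertion follows. ∎

## References

Areces, F., J. Duchi and M. Sommers (2026a). Finding a stationary point of a stochastic convex problem. arXiv:2607.06883.

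Areces, F., J.C. Duchi and M. Sommers (2026b). Random tilts to find stationary points in stochastic convex optimization. arXiv:2609.17798.

Bollapragada, R., R. Byrd and J. Nocedal (2018). Adaptive sampling strategies for stochastic optimization. *SIAM Journal on Optimization*, **28**(4), 3312–3343.

Calafiore, G., and M.C. Campi (2005). Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, **102**, 25–46.

Duchi, J.C., and F. Ruan (2021). Asymptotic optimality in stochastic optimization. *The Annals of Statistics*, **49**(1), 21–48.

Gutiérrez, C.E. (2001). *The Monge–Ampère Equation*. Birkhäuser, Boston.

Jiang, L., and A. Pananjady (2026). Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*. Interscience, New York. pp. 187–204.

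Ledoux, M., and M. Talagrand (1991). *Probability in Banach Spaces*. Springer, Berlin.

Mendelson, S. (2015). Learning without concentration. *Journal of the ACM*, **62**(3), Article 21.

Nemirovski, A.S., and D.B. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York.

Ostrovskii, D.M., and F. Bach (2021). Finite-sample analysis of M-estimators using self-concordance. *Electronic Journal of Statistics*, **15**(1), 326–391.

Sakalauskas, L. (2004). Application of the Monte-Carlo method to nonlinear stochastic optimization with linear constraints. *Informatica*, **15**(2), 271–282.

Shapiro, A., and T. Homem-de-Mello (1998). A simulation-based approach to two-stage stochastic programming with recourse. *Mathematical Programming*, **81**, 301–325.
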